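# Mirror Descent Optimal Transport Converges Linearly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Sinkhorn iteration, run inside the Mirror Descent Optimal Transport (MDOT) scheme of Kemertas, Jepson and Farahmand, converges linearly on every discrete optimal transport (OT) problem. For a fixed problem and a sufficiently small optimality gap $\varepsilon$, those authors bound the work of Sinkhorn iteration by $O(\varepsilon^{-1-1/p})$ iterations, where $p\ge1$ is a stopping parameter. In the same regime we prove that MDOT needs $O(\log(1/\varepsilon))$ iterations, without assuming uniqueness or non-degeneracy. For assignment problems with a unique solution, $O(\log\log(1/\varepsilon))$ iterations suffice. Annealing is essential: at a single temperature, the sharp order is $1/\varepsilon$.

We also give an explicit bound that holds at every precision. For almost all marginals it is polylogarithmic in $1/\varepsilon$, uniformly over cost matrices. For randomly perturbed marginals it is polynomial in the problem size and in $\log(1/\varepsilon)$.

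## 1 INTRODUCTION

Optimal transport compares probability distributions in many parts of machine learning, graphics and the sciences. Large discrete instances are commonly solved by adding an entropic penalty and running Sinkhorn iteration (Cuturi, 2013), which costs $O(n^2)$ parallel-friendly operations per step. High precision calls for a low temperature, where the iteration is slow. Practical solvers therefore lower the temperature in stages and warm-start each stage from the previous ones.

Kemertas et al. (2025) formulate this strategy as mirror descent. Their method, MDOT, extrapolates the dual variables between stages and tightens the stopping tolerance as the temperature falls. Their complexity result (Sec. 4.2.2 of their paper) states that, for a fixed problem and small enough $\varepsilon$, an $\varepsilon$-optimal plan costs

$$O\big(n^2H_{\min}^{1/p}\,\varepsilon^{-1-1/p}\big)$$

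operations, where $H_{\min}$ is the smaller marginal entropy. That result concerns a run with a single stage, so it does not measure the benefit of annealing. We analyze the annealed method and make the following contributions:

1. We prove that MDOT needs $O(\log(1/\varepsilon))$ Sinkhorn iterations on every fixed problem, and $O(\log\log(1/\varepsilon))$ on assignment problems with a unique solution. With the classical $\varepsilon$-scaling warm start we obtain $O(\log^2(1/\varepsilon))$ on every problem (Thm. 3).
2. We show that a single stage needs $O(1/\varepsilon)$ iterations, and that no choice of temperature improves this order in general (Prop. 5).
3. We prove a non-asymptotic bound in which the polynomial dependence on $1/\varepsilon$ is replaced by dependence on a minimum cut (Thm. 6). Its leading exponent is tight (Prop. 9).
4. We prove an isolation lemma for entropic plans that does not depend on the temperature. It gives MDOT polynomial smoothed complexity for every cost matrix (Cor. 8).

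Sec. 2 fixes notation and the algorithm, and Sec. 3 reviews earlier work. Sec. 4 states and discusses the results, and Sec. 5 concludes. All proofs are in the Appendix.

## 2 Background

**Notation and Definitions.** The marginals $r\in\mathbb R^{n_1}$ and $c\in\mathbb R^{n_2}$ are probability vectors with positive entries; rows and columns of zero mass can be deleted. We assume $n_1,n_2\ge2$ and set $n=\max(n_1,n_2)$. The smallest entry of $(r,c)$ is $\lambda$, and $H_{\min}=\min(H(r),H(c))$ for the Shannon entropy $H$. The row and column sums of a matrix $P$ are $r(P)$ and $c(P)$, and $\mathcal U(r,c)$ is the transportation polytope. Matrix norms are entrywise.

For $z=(u,v)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, define

$$[z]_{ij}=u_i+v_j,\qquad \|z\|=\max(u,-v)-\min(u,-v).$$

Then $\|\cdot\|$ is a seminorm, and $|[z]_{ij}|\le\|z\|$.

A *cut* is a pair $(I,J)$ of a row set and a column set, not both empty and not both full. The entries in $I\times J^c$ and $I^c\times J$ *cross* it. Let $\kappa(P)$ be the least mass of $P$ crossing any cut. With set subscripts denoting sums, every $P\in\mathcal U(r,c)$ satisfies

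$$P_{I\times J^c}-P_{I^c\times J}=r_I-c_J. \tag{1}$$

Let $\mu$ be the minimum of $|r_I-c_J|$ over cuts. Using (1), single-vertex cuts, and $H(r)\ge1-\max_ir_i\ge\min_ir_i$, we get

$$\mu\le\kappa(P)\le\lambda\le\min(1/n,\,H_{\min}). \tag{2}$$

### 2.1 Optimal Transport

Given $C\in[0,1]^{n_1\times n_2}$, let $P^*$ minimize $\langle P,C\rangle$ over $\mathcal U(r,c)$. A feasible plan is *$\varepsilon$-optimal* if its cost exceeds that of $P^*$ by at most $\varepsilon\in(0,1)$. At inverse temperature $\gamma$, the entropic dual problem is to minimize the convex function

$$g(z;\gamma)=\sum_{ij}P_{ij}(z;\gamma)-\langle u,r\rangle-\langle v,c\rangle,\qquad P_{ij}(z;\gamma)=\exp\big([z]_{ij}-\gamma C_{ij}\big).$$

A minimizer $z^*(\gamma)$ gives the entropic plan $P^*(\gamma)\in\mathcal U(r,c)$. The marginal error is

$$E(z)=\|\nabla g\|_1=\|r(P)-r\|_1+\|c(P)-c\|_1 .$$

Since $\nabla g$ is orthogonal to $(\mathbf 1,-\mathbf 1)$,

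$$|\langle\nabla g(z),h\rangle|\le\tfrac12E(z)\|h\|\quad\text{for all }h. \tag{3}$$

One Sinkhorn iteration performs the two updates

$$u_i\leftarrow\log r_i-\log\sum_je^{v_j-\gamma C_{ij}},\qquad v_j\leftarrow\log c_j-\log\sum_ie^{u_i-\gamma C_{ij}}.$$

Write $z^k$ for the iterates and $E_k=E(z^k)$. The following standard facts hold for $k\ge1$.

- **(S1)** The column sums are exact, and $g(z^{k+1})\le g(z^k)-E_k^2/2$ (Altschuler et al., 2017, Lemma 2, with Pinsker's inequality).
- **(S2)** $E_{k+1}\le E_k$, because a normalization moves the plan in $L_1$ by exactly the error it removes.
- **(S3)** $\|z^k\|\le\gamma+3\log(1/\lambda)$. Indeed, the entries of $u$ differ by at most $\gamma+\log(1/\lambda)$, and $-v_j-\max u\in[-\gamma,\log(n/\lambda)]$. The bound also holds for $z^*(\gamma)$ and for $(\log r,\log c)$.

The rounding map of Altschuler et al. (2017) scales down overfull rows, then overfull columns, and adds a nonnegative rank-one matrix. If $P=P(z;\gamma)$ has unit mass, the result $\widehat P$ lies in $\mathcal U(r,c)$. By their Lemma 7 and the proof of their Thm. 1 (see also Chizat, 2024, Lemma 2.3),

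$$\|\widehat P-P\|_1\le2E(z),\qquad\langle\widehat P-P^*,C\rangle\le\frac{2\log n}{\gamma}+4E(z). \tag{4}$$

### 2.2 Mirror Descent Optimal Transport

Fix parameters $p\ge1$, $q>1$ and $\gamma_1\ge1$. Unless stated otherwise, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on these. Set

$$\gamma_0=0,\qquad\gamma_t=\gamma_1q^{t-1},\qquad\delta_t=\frac{H_{\min}}{2\gamma_t^p}\qquad(t\ge1).$$

> **Algorithm 1 (MDOT with Sinkhorn projections).** Set $z_0=z_1'=(\log r,\log c)$. For $t=1,2,\dots$:
>
> 1. Run Sinkhorn iteration at $\gamma_t$ from $z_t'$. Stop at the first $k_t\ge1$ with $E_{k_t}\le\delta_t$, and call the result $z_t$.
> 2. If $\gamma_t\ge4\log n/\varepsilon$, set $T=t$ and return the rounding of $P(z_t;\gamma_t)$.
> 3. Warm-start the next stage by one of two rules:
>    - *extrapolation*: $z'_{t+1}=z_t+\frac{\gamma_{t+1}-\gamma_t}{\gamma_t-\gamma_{t-1}}(z_t-z_{t-1})$;
>    - *$\varepsilon$-scaling*: $z'_{t+1}=qz_t$.

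Extrapolation is the rule of Kemertas et al. (2025). For $t\ge2$ it reads $z'_{t+1}=(1+q)z_t-qz_{t-1}$. By (4), the output is $\varepsilon$-optimal for every $\varepsilon$. We count the total number of iterations, $K(\varepsilon)=\sum_{t\le T}k_t$, each costing $O(n^2)$ operations in exact arithmetic.

Algorithm 1 differs from the published pseudocode in three details. The last temperature lies on the geometric grid, each stage performs at least one iteration, and the marginals, being positive, are not smoothed. Remark 4 returns to smoothing.

## 3 Related Work

At a single temperature, Dvurechensky et al. (2018) bound the number of iterations needed for marginal error $\delta$ by $\widetilde O(\gamma/\delta)$. Our Lemma 1 adapts their argument. The entropic bias of a fixed problem decays exponentially in $\gamma$ (Cominetti & San Martín, 1994; Weed, 2018), and Kemertas et al. (2025) combine these two facts. Taking $\gamma$ of order $\log(1/\varepsilon)$ in that argument gives $O(\varepsilon^{-1}\log(1/\varepsilon))$ iterations, the best bound we can derive from earlier work for a general fixed problem.

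Wang (2026a) proves a sharp $O(\gamma/k)$ rate that allows zeros in the kernel, and Prop. 5 uses the same type of Lyapunov function. Wang (2026b) shows that $O(\gamma)$ iterations give marginal error $\widetilde O(\gamma^{-1/2})$ on a fixed problem. Linear rates at a fixed temperature are classical (Knight, 2008), but can degrade exponentially in $\gamma$ unless there is continuous structure (Chizat et al., 2024).

Annealing goes back to Kosowsky & Yuille (1994). The closest analysis is that of Schmitzer (2019), who bounds the movement of exact dual solutions under a change of temperature, and the work of a stage started from an exact solution. Inequality (10) below is a version of his stability bound. Xie et al. (2020) prove linear convergence of a proximal outer loop, assuming sufficiently accurate inner solves. Chizat (2024) and Lipinski & Buze (2026) treat one iteration per temperature, and the best rate they establish is $O(k^{-1/2})$. We know of no earlier bound, logarithmic in $1/\varepsilon$, on the total number of Sinkhorn iterations for a general discrete OT problem.

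Other algorithms do reach high precision in logarithmic time. Examples include interior point methods (van den Brand et al., 2020), scaling with additional combinatorial steps (Linial et al., 2000), and restarted primal-dual methods (Lu & Yang, 2024). Our results concern Sinkhorn iteration and do not improve the interior point bounds. Cor. 8 is a smoothed analysis in the sense of Spielman & Teng (2004). Lemma 7 follows the one-coordinate-at-a-time idea of isolation lemmas (Mulmuley et al., 1987; Beier & Vöcking, 2006).

## 4 Convergence of Mirror Descent Optimal Transport

### 4.1 Two Properties of the KL Projections

At low temperature, an iterate can have very accurate marginals and still be far from $z^*(\gamma)$. We therefore compare iterates with approximate solutions. Say that $\hat z$ has *defect at most $\xi$* if every row and column sum of $P(\hat z;\gamma)$ is within a factor $e^{\pm\xi}$ of its target.

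**Lemma 1.** *Let $\hat z$ have defect at most $\xi$, and start Sinkhorn iteration at distance $D=\|z^0-\hat z\|$.*

1. *$\|z^k-\hat z\|\le D+4k\xi$ for all $k$.*
2. *If $\xi\le\delta/32$, then $E_k\le\delta$ for some $1\le k\le4+8D/\delta$.*

The next lemma converts marginal error into primal and dual error. Its constants involve neither $\gamma$ nor $C$.

**Lemma 2.** *Let $P=P(z;\gamma)$ and $Q=P(\hat z;\gamma)$ satisfy $\|r(P)-r(Q)\|_1+\|c(P)-c(Q)\|_1\le\eta$.*

1. *$\|P-Q\|_\infty\le\eta/2$ and $\|P-Q\|_1\le n\eta$.*
2. *If $\eta\le m\le\kappa(Q)$ with $m>0$, then $\|z-\hat z\|\le2n\eta/m$.*

### 4.2 Linear Convergence on Every Problem

Let $P^\infty$ be the optimal plan of maximum entropy, $S$ its support, and $\pi$ its smallest positive entry.

**Theorem 3.** *For every problem $(r,c,C)$ there is an $\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$.*

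1. *With extrapolation, $k_t\le4+32(1+2q)q^{2p}\,n/\pi$ for all sufficiently large $t$, and*
$$K(\varepsilon)=O\Big(\frac n\pi\log\frac1\varepsilon\Big).$$
2. *With $\varepsilon$-scaling, $K(\varepsilon)=O\big(\frac n\pi\log^2\frac1\varepsilon\big)$.*
3. *Suppose $P^\infty$ has one positive entry in each column. Then, with either warm start, the rounded output of some stage is $\varepsilon$-optimal after $O(\log\log(1/\varepsilon))$ iterations in total.*

The proof is in Appx. A.3. We discuss the three statements in turn.

***1.*** is the main result. It replaces $\varepsilon^{-1-1/p}$ by $\log(1/\varepsilon)$. As in Kemertas et al. (2025), the threshold $\varepsilon_0$ depends on the problem, and Prop. 9 shows that it must. If the optimum is unique and the marginals are multiples of $1/N$, then $\pi\ge1/N$.

The hard case is a disconnected support $S$, which occurs for assignment problems. The dual Hessian then has exponentially small eigenvalues, and an extrapolation that overshoots in those directions is expensive to repair. We show that the overshoot stays bounded, while the margin available to absorb it grows with $t$.

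***2.*** loses a logarithm because $\varepsilon$-scaling may begin each stage a constant distance from a solution. Extrapolation eventually begins within $O(n\delta_t/\pi)$ of an approximate solution. This agrees with the warm-start experiments of Kemertas et al. (2025).

***3.*** covers every assignment problem with a unique optimal permutation. Each late stage takes one iteration, and the error decays doubly exponentially in $t$.

**Remark 4.** *Let $n_1=n_2$, and suppose each connected component of $S$ has equally many rows and columns. Then $k_t$ remains bounded under extrapolation when stage $t$ targets the smoothed marginals $(1-\delta_t/2)(r,c)+\frac{\delta_t}{2n}\mathbf 1$ of Kemertas et al. (2025).*

The hypothesis holds for uniform marginals. It also holds whenever $\mu>0$, and hence for almost all marginals.

### 4.3 The Limits of a Single Temperature

The next result determines the rate in the single-stage setting of the earlier bound.

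**Proposition 5.** *Run Sinkhorn iteration from $(\log r,\log c)$ at a fixed $\gamma$.*

1. *For every problem there are $A,\bar\delta>0$ with the following property. If $\delta\le\bar\delta$ and $\gamma\ge A\log(1/\delta)$, then error $\delta$ is reached in $O(\gamma/\pi+n/\delta)$ iterations, and the rounded plan is $3n\delta$-optimal.*
2. *Let $r=c=(\frac12,\frac12)$ and $C=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$. For every $\gamma$ and $k\ge1$, the rounded $k$-th iterate has optimality gap at least $1/(8k+4)$.*

The factors $\gamma$ and $1/\delta$ thus add, where the earlier bound multiplies them. With $\gamma\propto\varepsilon^{-1/p}$ and $\delta\propto\varepsilon$, a fixed problem takes $O(1/\varepsilon)$ iterations for every $p\ge1$.

The lower bound is a finite-temperature form of the slow example of Soules (1991). Statement 3 of Thm. 3 applies to it, so annealing reduces the work on this problem from $\Omega(1/\varepsilon)$ to $O(\log\log(1/\varepsilon))$.

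### 4.4 Bounds That Hold at Every Precision

We now remove the threshold $\varepsilon_0$ by measuring how well connected the entropic plans are.

**Theorem 6.** *Let $0<m\le\min_{t\le T}\kappa(P^*(\gamma_t))$. For every $\varepsilon\in(0,1)$ and either warm start,*

$$K(\varepsilon)=O\Big(H_{\min}^{1/p}\,m^{-1-1/p}+\frac nm\log^2\frac1{m\varepsilon}\Big).$$

The first term is the bound of Kemertas et al. (2025) with $m$ in place of $\varepsilon$. Precision beyond $m$ affects only the logarithm.

By (2), we may take $m=\mu$ whenever $\mu>0$. Since $\mu$ is a minimum over exponentially many cuts, it can be exponentially small even for random marginals. The next lemma gives a much better estimate.

Call $(r,c)$ *$\sigma$-perturbed* if $n_1=n_2=n$ and $(r,c)=(1-\sigma)(\bar r,\bar c)+\sigma(\zeta,\zeta')$. Here $\sigma\in(0,1]$, the probability vectors $\bar r,\bar c$ are arbitrary, and $\zeta,\zeta'$ are independent and uniform on the simplex.

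**Lemma 7.** *For $\sigma$-perturbed marginals and every $C$, $\gamma$ and $\eta>0$,*

$$\Pr\big[\kappa(P^*(\gamma))<\eta\big]\le2n^3\eta/\sigma.$$

**Corollary 8.** *The following hold for every cost matrix, every $\varepsilon\in(0,1)$ and either warm start.*

1. *If the marginals are uniform, $n_1$ and $n_2$ are coprime, and $p\ge2$, then $K(\varepsilon)=O(n^3\log^2(n/\varepsilon))$.*
2. *If the marginals are $\sigma$-perturbed and $p\ge3$, then with probability at least $1-\beta$,*
$$K(\varepsilon)=O\Big(\frac{n^4}{(\beta\sigma)^{1+1/p}}\,\mathrm{polylog}\frac n{\beta\sigma\varepsilon}\Big).$$

Some dependence on the marginals is unavoidable, and the exponent in the first term of Thm. 6 is sharp.

**Proposition 9.** *Let $r=(\frac12+\eta,\frac12-\eta)$, $c=(\frac12,\frac12)$ and $C=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, with $\eta$ sufficiently small, so that $\mu=\eta$. For every $\varepsilon\le\eta$ and either warm start, $K(\varepsilon)=\Omega(\eta^{-1-1/p})$.*

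## 5 CONCLUSION

We proved that MDOT with Sinkhorn projections converges linearly on every discrete OT problem, whereas a single temperature can require order $1/\varepsilon$ iterations. We also obtained explicit bounds that are independent of the costs for non-degenerate marginals, and polynomial after a random perturbation.

Three questions remain open. We have no polynomial estimate of the initial transient when the optimal support is disconnected. We do not know whether Remark 4 holds without its hypothesis. Finally, our proofs use the monotonicity of Sinkhorn updates and do not cover the conjugate gradient projections of Kemertas et al. (2025).

## References

- J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.
- R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
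- J. van den Brand et al. Bipartite matching in nearly-linear time on moderately dense graphs. *FOCS*, 2020.
- L. Chizat. Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. arXiv:2408.11620, 2024.
- L. Chizat, A. Delalande, T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. Preprint, 2024.
- R. Cominetti, J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Program.*, 1994.
- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.
- P. Dvurechensky, A. Gasnikov, A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*, 2018.
- A. Goldman, A. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.
- M. Kemertas, A. Jepson, A. Farahmand. Efficient and accurate optimal transport with mirror descent and conjugate gradients. *TMLR*, 2025. arXiv:2307.08507.
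- P. Knight. The Sinkhorn–Knopp algorithm: convergence and applications. *SIAM J. Matrix Anal. Appl.*, 2008.
- J. Kosowsky, A. Yuille. The invisible hand algorithm. *Neural Networks*, 1994.
- N. Linial, A. Samorodnitsky, A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 2000.
- D. Lipinski, M. Buze. Convergence of potential-preserving annealed Sinkhorn algorithm. arXiv:2611.30984, 2026.
- H. Lu, J. Yang. PDOT: a practical primal-dual algorithm and a GPU-based solver for optimal transport. Preprint, 2024.
- K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM J. Sci. Comput.*, 2019.
- G. Soules. The rate of convergence of Sinkhorn balancing. *Linear Algebra Appl.*, 1991.
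- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.
- G. Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973, 2026a.
- G. Wang. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665, 2026b.
- J. Weed. An explicit analysis of the entropic penalty in linear programming. *COLT*, 2018.
- Y. Xie, X. Wang, R. Wang, H. Zha. A fast proximal point method for computing exact Wasserstein distance. *UAI*, 2020.

## Appendix

- Appx. A.1 and A.2 prove the two lemmas of Sec. 4.1.
- Appx. A.3 and A.4 prove the results for a fixed problem.
- Appx. A.5–A.7 prove the results of Sec. 4.4.

## A Proofs

### A.1 Proof of Lemma 1

We first isolate the counting argument of Dvurechensky et al. (2018).

**Lemma 10.** *Let $G_1,\dots,G_{N+1}\ge0$. Suppose that $E_k>\delta$, $G_k\le RE_k$ and $G_{k+1}\le G_k-E_k^2/2$ for all $k\le N$. Then $N\le1+4R/\delta$.*

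*Proof.* We have $G_{k+1}\le G_k-G_k^2/(2R^2)$. Hence $1/G_k$ grows by at least $1/(2R^2)$ per step, and $G_{k+1}\le2R^2/k$. Take $k=\lceil2R/\delta\rceil$. If $k\le N$, then $G_{k+1}\le R\delta$. Each later step subtracts more than $\delta^2/2$, so $N-k\le2R/\delta$. ∎

**Proof of the 1st statement.** Let $Q=P(\hat z;\gamma)$, and suppose the entries of $\hat v-v$ lie in $[a,b]$. The row update gives

$$u_i^+-\hat u_i=\log\frac{r_i}{r_i(Q)}+\log\frac{\sum_je^{\hat v_j-\gamma C_{ij}}}{\sum_je^{v_j-\gamma C_{ij}}}\in[a-\xi,\,b+\xi].$$

In the same way, the column update gives $\hat v_j-v_j^+\in[a-2\xi,b+2\xi]$. Initially we can take $b-a\le D$, and the claim follows by induction.

**Proof of the 2nd statement.** Since $E_1\le2$, we may assume $\delta<2$. Then $\hat E:=E(\hat z)\le2(e^\xi-1)\le\delta$. Suppose $E_k>\delta$ for $1\le k\le N$, and put

$$R=D+4(N+1)\xi,\qquad G_k=g(z^k)-g(\hat z)+\hat ER/2 .$$

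Convexity, (3) and the first statement give $0\le G_k\le(E_k+\hat E)R/2$ for $1\le k\le N+1$. In particular, $G_k\le RE_k$ for $k\le N$. By (S1) and Lemma 10,

$$N\le1+4D/\delta+(N+1)/2 .$$

Thus $N+1\le4+8D/\delta$. ∎

### A.2 Proof of Lemma 2

Given $h=(u,v)$, label row $i$ with $u_i$ and column $j$ with $-v_j$. Two consecutive distinct labels, with gap $d$, define a *level cut* $(I,J)$ consisting of the rows and columns above the gap. Then

$$[h]_{ij}\ge d\ \text{ on }I\times J^c,\qquad[h]_{ij}\le-d\ \text{ on }I^c\times J. \tag{5}$$

There are fewer than $2n$ level cuts, and their gaps sum to $\|h\|$. Every entry with $[h]_{ij}\ne0$ crosses at least one of them.

Take $h=z-\hat z$, so that $P_{ij}=Q_{ij}e^{[h]_{ij}}$. For each level cut, (5) gives

$$\sum_{(i,j)\text{ crossing}}|P_{ij}-Q_{ij}|=r(P-Q)_I-c(P-Q)_J\le\eta/2 .$$

The inequality holds because the vector $(r(P-Q),-c(P-Q))$ sums to zero and has $L_1$ norm at most $\eta$. Both bounds in the first statement follow.

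By (5), the left side is also at least $\kappa(Q)(1-e^{-d})$. Under the hypothesis of the second statement, this gives $d\le-\log(1-\eta/(2m))\le\eta/m$. Summing the gaps finishes the proof. ∎

### A.3 Proof of Theorem 3 and Remark 4

In this subsection, $A$ denotes constants that depend on the problem and the parameters but not on $t$. Its value may change between occurrences.

**Coordinates.** By strict complementarity (Goldman & Tucker, 1956), there is an optimal dual vector $w$ whose slack $\rho_{ij}=C_{ij}-[w]_{ij}\ge0$ vanishes exactly on the support of some optimal plan. The optimal plans are the feasible plans supported where $\rho=0$. Entropy has infinite slope at zero, so $P^\infty$ is positive on this whole set, which therefore equals $S$. Lagrange's condition gives a vector $a$ with $\log P^\infty_{ij}=[a]_{ij}$ on $S$.

Following the expansion of Cominetti & San Martín (1994), write $z=a+\gamma w+y$. Then

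$$P_{ij}=\exp\big([a]_{ij}+[y]_{ij}-\gamma\rho_{ij}\big).$$

Let $L(y;\gamma)$ be the mass of this matrix outside $S$. Directly from the formula,

$$L(y';\gamma)\le e^{\|y'-y\|}L(y;\gamma),\qquad L(qy;q\gamma)\le A\,L(y;\gamma)^q. \tag{6}$$

The function $\omega(\gamma)=L(0;\gamma)$ decays exponentially in $\gamma$.

Let $\mathcal N$ be the subspace of vectors $\nu$ with $[\nu]_{ij}=0$ on $S$. The matrix of any $\nu\in\mathcal N$ agrees with $P^\infty$ on $S$, so

$$\nu\in\mathcal N\ \text{ has defect at most }L(\nu;\gamma)/\lambda. \tag{7}$$

**Lemma 11.** *Suppose $y$ has marginal error at most $\eta$ at $\gamma$, where $4\omega(\gamma)\le\eta\le\pi/2$. Then its matrix $P$ satisfies $\|P-P^\infty\|_\infty\le\eta$ and $\|P-P^\infty\|_1\le2n\eta$. Moreover, $\|y-\nu\|\le4n\eta/\pi$ for some $\nu\in\mathcal N$.*

*Proof.* The matrix $Q$ of $y=0$ has $\|Q-P^\infty\|_1=\omega(\gamma)\le\eta/4$. The marginals of $P$ and $Q$ therefore differ by at most $3\eta/2$, and Lemma 2 gives both bounds on $P-P^\infty$.

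On $S$ we obtain $|[y]_{ij}|=|\log(P_{ij}/P^\infty_{ij})|\le2\eta/\pi$. So the labels of $y$, in the sense of Appx. A.2, vary by at most $4n\eta/\pi$ on each connected component of $S$. Let $\nu$ have constant labels on each component, equal to the smallest label of $y$ there. ∎

Let $y_t$ and $y_t'$ be the coordinates of $z_t$ and $z_t'$ at $\gamma_t$. Since $(1+q)\gamma_t-q\gamma_{t-1}=\gamma_{t+1}$ for $t\ge2$, the warm starts become

$$y'_{t+1}=(1+q)y_t-qy_{t-1}\quad\text{(extrapolation)},\qquad y'_{t+1}=qy_t+(q-1)a\quad\text{($\varepsilon$-scaling)}.$$

Every stage terminates, by Lemma 1 with $\hat z=z^*(\gamma_t)$. The stages themselves do not depend on $\varepsilon$. Any fixed number of initial stages therefore has a constant cost, which we absorb by decreasing $\varepsilon_0$. From now on, $t$ is sufficiently large.

**The warm starts stay in a bounded region.** We have $4\omega(\gamma_t)\le\delta_t\le\pi/2$. Lemma 11 gives $L(y_t;\gamma_t)\le2n\delta_t$ and a vector $\nu_t\in\mathcal N$ with

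$$\|y_t-\nu_t\|\le4n\delta_t/\pi. \tag{8}$$

By (6), $L(q\nu_t;\gamma_{t+1})\le A\delta_t^q$. By (7), the defect of $q\nu_t$ at $\gamma_{t+1}$ is at most $A\delta_t^q$. This is below $\delta_{t+1}/32$, since $q>1$ and $\delta_{t+1}=q^{-p}\delta_t$.

Put $D_t=\|y'_{t+1}-q\nu_t\|$. Lemma 1 gives $k_{t+1}\le4+8D_t/\delta_{t+1}$. It then shows that every iterate $y$ of stage $t+1$ satisfies

$$\|y-q\nu_t\|\le D_t+A\delta_t^{q-1}(1+D_t). \tag{9}$$

We claim that $D_t$ is bounded. For $\varepsilon$-scaling, (8) gives $D_t\le(q-1)\|a\|+A\delta_t$. For extrapolation, use the identity

$$y'_{t+2}-q\nu_{t+1}=(y_{t+1}-q\nu_t)+q(y_{t+1}-\nu_{t+1})-q(y_t-\nu_t).$$

Together with (8) and (9), it yields

$$1+D_{t+1}\le(1+D_t)\big(1+A\delta_t^{\min(1,\,q-1)}\big).$$

The tolerances decay geometrically, so the product of these factors converges. This proves the claim.

By (9), (6) and (7), we have established the following for both warm starts.

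> **(★)** The warm start and all iterates of stage $t+1$ lie within distance $A$ of $q\nu_t$. Every point within distance $2n$ of one of them has $L(\,\cdot\,;\gamma_{t+1})\le A\delta_t^q$. If such a point lies in $\mathcal N$, its defect is at most $\delta_{t+1}/64$.

**Proof of the 1st statement.** Let $\hat\nu=(1+q)\nu_t-q\nu_{t-1}\in\mathcal N$. By (8),

$$\|y'_{t+1}-\hat\nu\|\le4(1+2q)\,n\delta_{t-1}/\pi=4(1+2q)q^{2p}\,n\delta_{t+1}/\pi .$$

This tends to zero, so (★) applies to $\hat\nu$. Lemma 1 with comparison point $\hat\nu$ gives the stated bound on $k_{t+1}$. Finally, $T=O(\log(1/\varepsilon))$ for small $\varepsilon$.

**Proof of the 2nd statement.** By Lemma 1 with comparison point $q\nu_t$, stage $t+1$ reaches error $\pi/2$ within $A$ iterations.

Suppose one of its iterates has error at most $\eta\in[\delta_{t+1},\pi/2]$. Lemma 11 gives a point of $\mathcal N$ within distance $4n\eta/\pi\le2n$. By (★), that point has defect at most $\eta/64$. Lemma 1 then reaches error $\eta/2$ within $4+64n/\pi$ further iterations.

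Hence $k_{t+1}\le A+O\big((n/\pi)\log(1/\delta_{t+1})\big)$. Summing over $t<T$ proves the statement.

**Proof of the 3rd statement.** Each column contains exactly one entry of $S$. So a matrix with exact column sums has $\|P-P^\infty\|_1=2L$ and $E\le2L$. By (★), the first iterate of stage $t+1$ has $E\le A\delta_t^q\le\delta_{t+1}$. Thus $k_{t+1}=1$.

Put $L_t=L(y_t;\gamma_t)$, which tends to zero. By (★) and (8), $\|y_{t+1}-qy_t\|$ is bounded. Then (6) gives $L_{t+1}\le A_0L_t^q$ for some constant $A_0\ge1$.

The quantity $\ell_t=-\log L_t-\frac{\log A_0}{q-1}$ is eventually positive and satisfies $\ell_{t+1}\ge q\ell_t$. Therefore $L_t\le\exp(-\alpha q^t)$ for some $\alpha>0$ and all large $t$. By (4), the rounded plan is within $6L_t$ of $P^\infty$ in $L_1$. It is $\varepsilon$-optimal once $t\ge\log_q\log(1/\varepsilon)+A$. ∎

**Proof of Remark 4.** Consider the map that sends $\chi$ to the marginals of the matrix $(P^\infty_{ij}e^{[\chi]_{ij}})$. Its derivative at zero is symmetric, with kernel $\mathcal N$. Its values lie in $\mathcal N^\perp$, the set of vectors with equal row and column totals on every component of $S$.

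By hypothesis, the smoothed marginals of stage $t$ lie in $\mathcal N^\perp$, and they are within $2\delta_t$ of $(r,c)$ in $L_1$. The inverse function theorem gives a preimage $\chi_t$ with $\|\chi_t\|\le A\delta_t$.

Now repeat the proof of the first statement with two changes. Apply Lemma 11 with $\eta=3\delta_t$. Apply Lemma 1 to the smoothed marginals, adding $\chi_{t+1}$ to each comparison point of stage $t+1$. Defects remain at most $A\delta_t^q$, and distances change by at most $A\delta_t$. Hence $D_t$ and $k_t$ remain bounded. ∎

### A.4 Proof of Proposition 5

**Proof of the 1st statement.** Choose $A$ and $\bar\delta$ so that the hypotheses imply $4\omega(\gamma)\le\delta\le\pi/2$ and $\gamma\ge\max(1,\log(1/\lambda))$. By (S3) and Lemma 1 with $\hat z=z^*(\gamma)$, the error falls to $\pi/2$ in $O(\gamma/\pi)$ iterations. By (S2), it stays at most $\pi/2$.

Write $P^k=P(z^k;\gamma)$ and

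$$G_k=\sum_{ij}\Big(P^\infty_{ij}\log\frac{P^\infty_{ij}}{P^k_{ij}}-P^\infty_{ij}+P^k_{ij}\Big)\ge0 .$$

This differs from $g(z^k)$ by a constant, so (S1) applies to it.

While $\delta<E_k\le\pi/2$, Lemma 11 with $\eta=E_k$ gives $P^k_{ij}\ge P^\infty_{ij}/2$. For $x\ge0$ and $y>0$ with $y\ge x/2$,

$$x\log(x/y)-x+y\le(x-y)^2/y\le|x-y| .$$

Hence $G_k\le\|P^k-P^\infty\|_1\le2nE_k$. By Lemma 10, this phase lasts $O(n/\delta)$ iterations.

At the end, Lemma 11 and (4) put the rounded plan within $2n\delta+2\delta\le3n\delta$ of $P^\infty$ in $L_1$.

**Proof of the 2nd statement.** After the first row update, $P_{12}=1/4$. After any update, all entries are at most $1/2$. The next update therefore replaces $P_{12}$ by at least $P_{12}/(2P_{12}+1)$, which increases $1/P_{12}$ by at most $2$. After $k$ iterations, $P_{12}\ge1/(4k+2)$.

Rounding scales each row by a factor of at least $1/2$. No column is overfull, and the final correction is nonnegative. Thus $\widehat P_{12}\ge1/(8k+4)$. Feasibility gives $\langle\widehat P,C\rangle=\widehat P_{21}=\widehat P_{12}$, while the optimal cost is zero. ∎

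### A.5 Proof of Theorem 6

Write $z_t^*=z^*(\gamma_t)$ and $D_t=\|z_t'-z_t^*\|$. By (2), $m\le\lambda\le\min(1/n,H_{\min})$.

**Cost of one stage.** Lemma 1 with $\hat z=z_t^*$ reaches error $m$ within $4+8D_t/m$ iterations. An iterate with error at most $\eta\le m$ is within $2n\eta/m$ of $z_t^*$, by Lemma 2. Another $4+32n/m$ iterations therefore reach error $\eta/2$.

Since $m/\delta_t\le2\gamma_t^p$, only $O(t)$ halvings are needed. Hence

$$k_t=O\big((D_t+nt)/m\big).$$

**Movement of the exact solutions.** We show that, for $t<T$,

$$\|z^*_{t+1}-qz_t^*\|\le2nq\log(2n^2/m). \tag{10}$$

Let $h=z^*_{t+1}-qz_t^*$, $Q=P^*(\gamma_t)$ and $P=P^*(\gamma_{t+1})$, so that $P_{ij}=Q_{ij}^qe^{[h]_{ij}}$. Consider a level cut $(I,J)$ of $h$ with gap $d$.

- If $r_I\ge c_J$, then (1) gives $Q_{I\times J^c}\ge m/2$. Some entry in $I\times J^c$ has $Q_{ij}\ge m/(2n^2)$. By (5), $1\ge P_{ij}\ge(m/(2n^2))^qe^d$.
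- If $r_I<c_J$, then (1) and (5) give $m/2\le P_{I^c\times J}\le e^{-d}\sum_{ij}Q_{ij}^q\le e^{-d}$.

In both cases $d\le q\log(2n^2/m)$. Summing the gaps proves (10).

**Summing over stages.** Suppose $t\ge3$ and $\delta_{t-2}\le m$. Lemma 2 gives $\|z_s-z_s^*\|\le2n$ for $s=t-1,t-2$. For extrapolation,

$$z_t'-z_t^*=(1+q)(z_{t-1}-z^*_{t-1})-q(z_{t-2}-z^*_{t-2})+(z^*_{t-1}-qz^*_{t-2})-(z^*_t-qz^*_{t-1}).$$

For $\varepsilon$-scaling,

$$z_t'-z_t^*=q(z_{t-1}-z^*_{t-1})-(z_t^*-qz^*_{t-1}).$$

In both cases, (10) gives $D_t=O(n\log(1/m))$.

Every other stage has $\gamma_t=O((H_{\min}/m)^{1/p})$, and (S3) gives $D_t=O(\gamma_t+\log(1/m))$. Summing the geometric sequence $\gamma_t$,

$$K(\varepsilon)=O\Big(H_{\min}^{1/p}m^{-1-1/p}+\frac nm\,T\big(T+\log(1/m)\big)\Big).$$

Finally, $T=O(\log(n/\varepsilon))$ and $n\le1/m$. ∎

### A.6 Proof of Lemma 7 and Corollary 8

Fix $C$ and $\gamma$. For positive marginals $b=(r,c)$ with equal totals, not necessarily one, let $P(b)$ be the unique matrix $P(z;\gamma)$ with these marginals. It is homogeneous of degree one in $b$.

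The Hessian $M=\nabla^2g$ satisfies $h^\top Mh=\sum_{kl}P_{kl}[h]_{kl}^2$, so its kernel is spanned by $(\mathbf 1,-\mathbf 1)$. By the implicit function theorem, $P(b)$ is smooth.

**A small cut forces a large derivative.** Let $d=(e_i,e_j)$, where $e_i$ and $e_j$ are coordinate vectors. Along $b+\tau d$, the dual solution satisfies $M\dot z=d$. Hence

$$\frac{\mathrm d}{\mathrm d\tau}P_{ij}(b+\tau d)=P_{ij}R_{ij},\qquad R_{ij}:=\langle d,\dot z\rangle=\dot z^\top M\dot z\ge0 .$$

Suppose $(i,j)$ crosses a cut $(I,J)$ of mass $\kappa$, and let $h=(\mathbf 1_I,-\mathbf 1_J)$. The Cauchy–Schwarz inequality gives $1=(h^\top M\dot z)^2\le\kappa R_{ij}$. So the sum of $P_{ij}R_{ij}$ over the entries crossing any cut is at least one. If that cut has mass below $\eta$, so does each crossing entry. Therefore

$$\mathbb 1\{\kappa(P)<\eta\}\le\sum_{ij}P_{ij}R_{ij}\,\mathbb 1\{P_{ij}<\eta\}. \tag{11}$$

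**The derivative is small on average.** Fix $(i,j)$ and put $\psi(b)=\min(P_{ij}(b),\eta)$. The perturbed marginals $b$ are uniform on the set $\Omega$ of pairs of probability vectors that dominate $(1-\sigma)(\bar r,\bar c)$ entrywise.

For $0<s<\sigma$, the point $b_s=(1-s)b+sd$ is uniform on a set $\Omega_s$ of smaller volume. Both sets contain all pairs of probability vectors that dominate $(1-\sigma)(\bar r,\bar c)+sd$. These make up a fraction $(1-s/\sigma)^{2(n-1)}$ of $\Omega$. The total variation distance between $b$ and $b_s$ is thus at most $2(n-1)s/\sigma$, and

$$\mathbb E\,\psi(b_s)-\mathbb E\,\psi(b)\le2(n-1)s\eta/\sigma .$$

Take $s=\tau/(1+\tau)$ for small $\tau>0$. Then $b+\tau d=(1+\tau)b_s$, and homogeneity gives $\psi(b+\tau d)\le\psi(b_s)+\tau\eta$. It follows that

$$\mathbb E\,\frac{\psi(b+\tau d)-\psi(b)}\tau\le\frac{2n\eta}\sigma .$$

The quotient is nonnegative, and it tends to $P_{ij}R_{ij}\mathbb 1\{P_{ij}<\eta\}$ as $\tau\downarrow0$. By Fatou's lemma, each of the $n^2$ terms in (11) has expectation at most $2n\eta/\sigma$. This proves Lemma 7. ∎

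**Proof of Corollary 8.** For coprime $n_1,n_2$, the integer $|I|n_2-|J|n_1$ is nonzero for every cut. Hence $\mu\ge1/n^2$, and Thm. 6 with $m=1/n^2$ gives the first statement.

For the second, note that $T$ and the $\gamma_t$ do not depend on the marginals. By Lemma 7 and a union bound, $m=\beta\sigma/(2n^3T)$ is admissible in Thm. 6 with probability at least $1-\beta$. Substitute this value and use $3(1+1/p)\le4$. ∎

### A.7 Proof of Proposition 9

Let $x=v_2-v_1$ and $\theta=\log(r_1/r_2)\in[0,5\eta]$. Define

$$\phi(x)=\log\frac{e^x+e^{-\gamma}}{1+e^{x-\gamma}},\qquad\text{so that}\quad|\phi(x)|\le|x|,\quad|\phi(x)-x|\le e^{|x|-\gamma}.$$

One iteration maps $x$ to $\phi(s)$, where $s=\theta+\phi(x)$. The resulting matrix has $\log(r_1(P)/r_2(P))=s-\phi(\phi(s))$. Since $E=2|r_1(P)-\frac12-\eta|$, we obtain

$$|E-2\eta|\le\min\big(|s|,\,e^{|s|-\gamma}\big). \tag{12}$$

**Stages with $\gamma_t<4\log(1/\eta)$.** There are $O(\log\log(1/\eta))$ such stages, and $x=0$ initially. A warm start multiplies the largest $|x|$ seen so far by at most $1+2q$. An iteration adds at most $5\eta$.

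By induction and (12), each of these stages ends after one iteration and has $|x|\le\eta\,\mathrm{polylog}(1/\eta)$. The induction closes because their tolerances are at least $1/\mathrm{polylog}(1/\eta)$.

**Later stages.** An iteration started at $|x|\le\gamma_t/2$ changes $x$ by at most $6\eta$. By (12), it ends with $\eta<E<3\eta$.

So until $|x|$ first exceeds $\gamma_t/2$, stages with $\delta_t\ge3\eta$ take one iteration, and no stage with $\delta_t\le\eta$ can end. Since $\varepsilon\le\eta$ implies $\delta_T\le\eta$, that moment must arrive.

Both warm starts are linear. A unit change of $x$ during stage $t'$ contributes at most $1+q+\dots+q^{t-t'}=O(\gamma_t/\gamma_{t'})$ to $x$ in stage $t\ge t'$. At the first exceedance, therefore,

$$\frac12<\frac{|x|}{\gamma_t}\le\eta\,\mathrm{polylog}(1/\eta)+O(\eta)\sum_{t'\le t:\ \delta_{t'}<3\eta}\frac{k_{t'}}{\gamma_{t'}} .$$

Every stage in the sum has $\gamma_{t'}=\Omega(\eta^{-1/p})$. For small $\eta$, these stages must contain $\Omega(\eta^{-1-1/p})$ iterations. ∎
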